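# Disjoint Augmentations of a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many pairwise disjoint sets of feasible edges can each raise the connectivity of a given graph from $k$ to $k+1$. An upper bound is the least number $\delta$ of feasible edges across a minimum cut. We find $\lfloor\delta/2\rfloor$ such sets in polynomial time for edge connectivity with any $k$, and for vertex connectivity with $k=1$. For vertex connectivity with any $k$ we find $\lfloor\delta/2\rfloor-9(k^4-1)$ sets, provided the graph has $k+1$ vertices no two of which are separated by a minimum cut. For vertex connectivity the coefficient $1/2$ is optimal for every $k$. The additive loss cannot be bounded independently of $k$: there are instances with $\delta=\Omega(\log k/\log\log k)$ in which every two augmentations share an edge.

## 1 Introduction

Khuller and Thurimella [KT93] augment a graph by giving each feasible edge directed images and finding a branching. In another part of their paper they use several disjoint branchings to reach a higher connectivity. Putting the two ideas together suggests a different question: can disjoint branchings give many *disjoint augmentations* of the same network? These would be alternative ways of protecting it that never need the same edge.

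The obstacle is that two images of one edge may fall in different branchings. When the objective is weight, using an edge twice merely costs a factor of 2. We study when that factor can be paid in the number of augmentations instead.

**The Disjoint Augmentation Problem:** We are given a graph $G_0=(V,E_0)$ of connectivity $k\ge1$ and a multiset of feasible edges, called *links*. For edge connectivity, a *minimum cut* is a partition $(X,Y)$ of $V$ with exactly $k$ edges of $G_0$ between its sides. For vertex connectivity, it is a pair $(X,Y)$ of disjoint nonempty sets with no edge of $G_0$ between them and with $|V-X-Y|=k$. We assume that a minimum cut exists.

A link *crosses* the cut if it joins $X$ to $Y$. An *augmentation* is a set of links that crosses every minimum cut. Let $\nu$ be the largest number of pairwise disjoint augmentations, and let $\delta$ be the least number of links crossing a minimum cut. Clearly $\nu\le\delta$.

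In the vertex problem, call $G_0$ *rootable* if it has $k+1$ vertices no two of which lie on opposite sides of a minimum cut. This holds if $G_0$ contains $K_{k+1}$, and so always when $k=1$. It also holds if deleting some vertex leaves $G_0$ $k$-connected (take that vertex and $k$ neighbors), and so whenever the minimum degree is at least $3k/2$ [CKL72]. It fails for cycles.

**Our Results:** All the algorithms run in polynomial time, with $k$ part of the input.

1. For edge connectivity we find $\lfloor\delta/2\rfloor$ disjoint augmentations (Theorem 3.1).
2. For vertex connectivity with $k=1$ we find $\lfloor\delta/2\rfloor$ (Theorem 4.4).
3. For vertex connectivity with any $k$ and rootable $G_0$ we find $\lfloor\delta/2\rfloor-9(k^4-1)$ (Theorem 5.5). For every $k$ and every $\delta\ge2$, some rootable instance has $\nu\le\lfloor\delta/2\rfloor$.
4. If $d\ge2$ and $k\ge d^d$, some rootable instance of the vertex problem has $\delta=d$ and $\nu=1$ (Theorem 6.3).

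**Significance of the Results:** The main results are the last two. For rootable graphs they show that the worst-case ratio $\nu/\delta$ tends to $1/2$ for each fixed $k$, although no value of $\delta$ guarantees even two disjoint augmentations for all $k$. The upper bound $\lfloor\delta/2\rfloor$ comes from spanning tree packing, so the second and third results extend the theorem that a $2q$-edge connected graph has $q$ disjoint spanning trees [NW61, Tu61].

The main new tool is an ordering of the vertices of a $k$-connected graph in which every component cut off from a root by $k$ vertices is a union of $O(k^2)$ intervals.

We do not settle the vertex problem for graphs that are not rootable, the true growth of the additive loss, or the best coefficient for edge connectivity.

**Previous Work:** When $G_0$ is a tree, the edge problem asks us to split a family of paths into covers of the tree. Bollobás, Pritchard, Rothvoß and Scott [BPRS13] obtained $1+\lfloor(\delta-1)/5\rfloor$ covers, which is the best earlier bound we know. For a star the tight bound is $\lfloor(3\delta+1)/4\rfloor$ [Gu78], and computing $\nu$ is already NP-hard (see [BPRS13]). Theorem 3.1 improves the bound for trees, but it is a direct combination of two classical theorems. We know of no earlier study of the vertex problem.

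**Related Work:** Edge-disjoint spanning subgraphs of given vertex connectivity have been constructed using rigidity matroids [Jo05, CDS14, GJKV24]. Those results need the whole graph to have vertex connectivity above the target. Here $G_0$ together with all the links may be only $(k+1)$-connected.

Orienting first and then packing branchings is Frank's method for spanning trees (see [Fr11]). Obtaining balance from an ordering with few crossings is a standard idea in discrepancy theory [MWW93]. A different structural description of minimum vertex cuts appears in [PY21].

## 2 Preliminaries

A family of nonempty sets is *intersecting* if it contains the union and the intersection of any two members that meet. Two sets are *compatible* if they are nested or disjoint. A family is *laminar* if its members are pairwise compatible. We write $d(Z)$ for the number of edges with exactly one end in $Z$. In an orientation, the *excess* of $Z$ is its indegree minus its outdegree. Excess is additive over disjoint sets.

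The first two lemmas are known tools, proved here in the form we need. The first is an application of submodular flows [EG77].

**Lemma 2.1** *Let $\mathcal C$ be an intersecting family of node sets of a multigraph, and let $h$ be an integer with $d(Z)\ge2h$ for all $Z\in\mathcal C$. Let $\mathcal L$ be a laminar family whose members are compatible with all members of $\mathcal C$. Then some orientation gives every member of $\mathcal C$ indegree at least $h$, and every member of $\mathcal L$ excess $0$ or $\pm1$.*

*Proof:* Add an isolated node, and let $\mathcal D$ consist of $\mathcal C$, $\mathcal L$ and the complements of members of $\mathcal L$. Put $g(Z)=\lfloor d(Z)/2\rfloor$ if $Z$ or its complement is in $\mathcal L$, and $g(Z)=h$ otherwise. Two members of $\mathcal D$ can cross only if both lie in $\mathcal C-\mathcal L$. Since $g\ge h$ on $\mathcal C$, the function $g$ is supermodular on crossing pairs.

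Fix any orientation, with indegree function $\rho$. Then $\rho-g$ is an integral crossing submodular function on the crossing family $\mathcal D$. For such a function, the Edmonds–Giles theorem says that
$$0\le x\le1,\qquad x(\text{arcs into }Z)-x(\text{arcs out of }Z)\le\rho(Z)-g(Z)\quad(Z\in\mathcal D)$$
defines an integral polytope. It contains $x\equiv1/2$, because $g\le d/2$. Take an integral point and reverse the arcs with $x=1$. Every $Z\in\mathcal D$ now has indegree at least $g(Z)$. □

The next lemma is due to Frank [Fr79] when $A^*$ is the complement of $A$, and to Bérczi and Frank [BF08] in general. The argument follows Lovász's proof of the disjoint branchings theorem [Lo76].

**Lemma 2.2** *Let $\mathcal F$ be an intersecting family of vertex sets of a digraph $D$. Suppose each $A\in\mathcal F$ comes with a set $A^*$ disjoint from it, and*
$$(A\cap M)^*=A^*\cup M^*,\qquad(A\cup M)^*=A^*\cap M^*\tag{1}$$
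*whenever $A$ and $M$ meet. Say that an arc enters $A$ if it goes from $A^*$ to $A$. If at least $q$ arcs enter every member, then $D$ has $q$ disjoint arc sets, each of which enters every member.*

*Proof:* By induction it suffices to find a set $J$ that enters every member and leaves at least $q-1$ other arcs entering each. Starting from $J=\emptyset$, we maintain the following.

(a) At least $q-1$ arcs of $D-J$ enter each member.

(b) A member not entered by $J$ contains no head of an arc of $J$.

Call a member *tight* if equality holds in (a). By (1), the number of entering arcs is submodular, so two tight members that meet have a tight intersection.

Let $A$ be a maximal member not entered by $J$. If no tight member meets $A$, let $e$ be any arc entering $A$. Otherwise let $X$ be a minimal tight member meeting $A$. By (b), at least $q$ arcs of $D-J$ enter $X\cap A$. One of them, $e$, does not enter $X$, and therefore enters $A$. If $e$ entered a tight member $Y$, it would enter $X\cap Y$, which would then be a smaller tight member meeting $A$. So in both cases adding $e$ preserves (a).

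Suppose a member $A'$ not entered by $J$ contains the head of $e$. Then $J$ does not enter $A\cup A'$, so $A'\subseteq A$, and $e$ enters $A'$. Thus (b) is preserved too. □

**Fragments:** In Sections 4 and 5, $G_0$ is rootable. We add a root $r$ adjacent to the $k+1$ vertices in the definition, and continue to call the graph $G_0$ and its vertex set $V$. It is still $k$-connected.

Let $N(A)$ be the set of neighbors of $A$ in $G_0$ that lie outside $A$, and let $A^*=V-A-N(A)$. A *fragment* is a nonempty set $A$ with $|N(A)|=k$ and $r\in A^*$. The minimum cuts of the original graph are exactly the pairs $(A,A^*-r)$, up to the order of the sides. So an augmentation is a set of links joining $A$ to $A^*$ for every fragment $A$.

A *separator* is a set $S=N(A)$ with $A$ a fragment. By $k$-connectivity, every component of $G_0-S$ is adjacent to all of $S$. The components that avoid $r$ are the *lobes* of $S$, and $B_S$ denotes their union. The fragments with neighborhood $S$ are the nonempty unions of lobes of $S$. Two sets are *apart* if they are disjoint and no edge of $G_0$ joins them.

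**Lemma 2.3** *Let $A$ and $M$ be fragments.*

(i) *If they meet, then $A\cap M$ and $A\cup M$ are fragments and (1) holds.*

(ii) *If $A\cap M^*$ and $M\cap A^*$ are nonempty, then $M\cap A^*$ is a fragment.*

*Proof:* Nonempty sets $X,Y$ that are apart satisfy $|X|+|Y|\le|V|-k$, and equality forces $Y=X^*$. For (i), apply this to $(A\cap M,A^*\cup M^*)$ and $(A\cup M,A^*\cap M^*)$. The four sizes add up to $2(|V|-k)$, so both pairs attain equality. For (ii), use $(M\cap A^*,M^*\cup A)$ and $(M\cup A^*,M^*\cap A)$. □

**Running time:** Among the minimum cuts of $G_0$ that separate a given vertex from a given root, one with the least weight of entering arcs can be found by a maximum flow. Give the edges of $G_0$ (in the vertex problem, its vertices) a large common capacity and add the arcs. The same computation gives the largest such cut side. This implements Lemma 2.2. In our uses of Lemma 2.1, violated inequalities are also found by minimum cut computations, so the ellipsoid method finds a vertex of the polytope in polynomial time.

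## 3 Increasing Edge Connectivity from $k$ to $k+1$

For a tree, the following algorithm in effect keeps one of the images that [KT93] gives to each link.

**Algorithm** *Pack Edge Aug*
**Input:** A graph $G_0$ of edge connectivity $k$, and the links.
**Output:** $\lfloor\delta/2\rfloor$ disjoint augmentations.

(1) Pick a vertex $r$. Let $\mathcal C$ consist of the sides of minimum cuts that avoid $r$.

(2) Orient the links by Lemma 2.1, with $h=\lfloor\delta/2\rfloor$ and $\mathcal L=\emptyset$.

(3) Apply Lemma 2.2 to $\mathcal C$, with $A^*=V-A$.

**Theorem 3.1** *For edge connectivity and any $k$, one can find $\lfloor\delta/2\rfloor$ disjoint augmentations in polynomial time.*

*Proof:* If two members of $\mathcal C$ meet, their union and intersection are nonempty and avoid $r$. By submodularity of the cut function, both are sides of minimum cuts. Hence $\mathcal C$ is intersecting, and the two lemmas apply. □

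## 4 Increasing Vertex Connectivity from 1 to 2

Lemma 2.1 cannot be applied directly to the fragments, since it would count useless arcs from $N(A)$ to $A$. We therefore work with the *end graph* $H$. It has one node for each end of each link, and the links form a perfect matching on these nodes. Orienting $H$ is the same as orienting the links.

For $A\subseteq V$, consider the links with an end in $A$. Let $Z(A)$ be the set of those ends of these links that lie in $A\cup N(A)$.

Call a separator *wide* if it has at least $k$ lobes, and *narrow* otherwise. Put
$$\mathcal C=\{Z(A):A\text{ is a fragment and }N(A)\text{ is wide}\}.$$
When $k=1$, every separator is wide.

**Algorithm** *Pack Vertex Aug*
**Input:** A connected graph $G_0$ with a cut vertex, and the links.
**Output:** $\lfloor\delta/2\rfloor$ disjoint augmentations.

(1) Add the root $r$, adjacent to both ends of some edge.

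(2) Orient $H$ by Lemma 2.1, with $h=\lfloor\delta/2\rfloor$ and $\mathcal L=\emptyset$.

(3) Apply Lemma 2.2 to the oriented links and the fragments.

The next three statements hold for every $k$.

**Observation 4.1**

(i) *For a fragment $A$, a link has exactly one end in $Z(A)$ if and only if it joins $A$ to $A^*$. That end is the one in $A$.*

(ii) *If $A\subseteq M$, then $Z(A)\subseteq Z(M)$. If $A$ and $M$ are apart, then $Z(A)$ and $Z(M)$ are disjoint.*

(iii) *For a fragment $A$, the set $Z(A)$ is the disjoint union of the sets $Z(C)$ over the components $C$ of $G_0[A]$.*

The following is a form of the familiar fact that a separator with many components crosses no other (compare [CT99]).

**Lemma 4.2** *Let $S$ be a wide separator and $T$ any other separator. Then $B_T$ lies in one lobe of $S$, or $B_S$ lies in one lobe of $T$, or $B_S$ and $B_T$ are apart.*

*Proof:* The graph $G_0-S$ has at least $k+1$ components, so one of them avoids $T$. It is adjacent to all of $S$. Hence the nonempty set $S-T$ lies in a single component $D$ of $G_0-T$.

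Any other component $D'$ of $G_0-T$ avoids $S$. It therefore lies in a component $C$ of $G_0-S$, and $T=N(D')\subseteq C\cup S$. Since $T-S$ is nonempty, $C$ is the same for every $D'$. The components of $G_0-S$ other than $C$ avoid $T$ and are adjacent to $S-T$, so they lie in $D$.

If $r\notin C$, then $r\in D$ and $B_T\subseteq C$. If $r\notin D$, then $r\in C$ and $B_S\subseteq D$. If $r\in C\cap D$, then $B_S\subseteq D$, and $D$ is apart from $B_T$. □

**Lemma 4.3** *The family $\mathcal C$ is intersecting, and $d(Z)\ge\delta$ in $H$ for all $Z\in\mathcal C$.*

*Proof:* Members that come from different separators are compatible, by Lemma 4.2 and Observation 4.1(ii). Members that come from the same separator are the nonempty unions of a fixed collection of disjoint sets. The degree bound is Observation 4.1(i). □

**Theorem 4.4** *For vertex connectivity with $k=1$, one can find $\lfloor\delta/2\rfloor$ disjoint augmentations in polynomial time.*

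*Proof:* Step (2) is valid by Lemma 4.3. As all separators are wide, Observation 4.1(i) shows that at least $\lfloor\delta/2\rfloor$ arcs then enter every fragment. Step (3) is valid by Lemma 2.3(i). □

No larger bound holds for any $k$ and any $\delta\ge2$. Join each vertex of $K_k$ to each of $t>\delta+1$ independent vertices, with $t$ even. This graph is rootable. Let the links form a $\delta$-regular, $\delta$-edge connected graph on the $t$ vertices. An augmentation must connect these vertices, so
$$\nu\le\frac{\delta t}{2(t-1)}<\lfloor\delta/2\rfloor+1.$$

## 5 Increasing Vertex Connectivity from $k$ to $k+1$

Narrow separators can cross one another, and there may be exponentially many. We handle them by making the orientation nearly balanced across all of them at once. The first step is to order the vertices.

**Algorithm** *List*
**Input:** A set $X\subseteq V$.
**Output:** An ordering of $X$.

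The maximal fragments contained in $X$ are disjoint, by Lemma 2.3(i). Treat each such fragment $M$ in turn as follows, and then output the remaining vertices of $X$.

(1) Choose a chain of fragments $M=M_0\supsetneq M_1\supsetneq\dots\supsetneq M_t$ that cannot be refined and ends in a minimal fragment. Its *layers* are $Y_j=M_j-M_{j+1}$ for $j<t$, and $Y_t=M_t$. Call $Y_j$ *pendant* if $j=t$ or $N(M_j)=N(M_{j+1})$.

(2) Choose $k$ internally disjoint paths of $G_0$ from a vertex of $M_t$ to $r$. Every $N(M_j)$ consists of one inner vertex from each path.

(3) Give each layer an *anchor* on these paths.

   (a) If $Y_j$ is not pendant, its anchor is a vertex of $Y_j\cap N(M_{j+1})$. One exists because $N(M_{j+1})\subseteq Y_j\cup N(M_j)$.

   (b) If $Y_j$ is pendant, it takes the anchor of the nearest non-pendant layer of smaller index. If there is none, it takes a fixed vertex of $N(M_0)$.

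(4) Sort the layers by the path containing their anchor, then by position on that path, breaking ties by index. Output the layers in this order, using *List*$(Y_j)$ for $j<t$ and any order for $Y_t$.

The largest fragment that contains a given vertex and lies in a given set is found by a maximum flow, so the algorithm runs in polynomial time. From now on, intervals refer to the order *List*$(V)$. Every layer is an interval.

**Observation 5.1** *A pendant layer $Y_j$ is a single lobe of $N(M_j)$ and is adjacent to its anchor. Pendant layers of one chain that share an anchor are lobes of the same separator.*

**Lemma 5.2** *Let $A$ be a lobe that is not itself a layer, and let $M$ be a fragment treated by the algorithm that meets $A$. Let $Y_j$ be the layer of $M$ of largest index that meets $A$. Then $(A\cap M)-Y_j$ is a union of whole layers, and these form at most $4k$ intervals.*

*Proof:* Suppose $A$ meets $Y_i$ with $i<j$. By Lemma 2.3(i), $(A\cap M_i)\cup M_{i+1}$ is a fragment. It strictly contains $M_{i+1}$, so it equals $M_i$, and $Y_i\subseteq A$. Thus each layer other than $Y_j$ is contained in $A$ or disjoint from it.

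Let $S=N(A)$. Cut the sorted sequence of layers at the following places:

- at the at most $k-1$ transitions from one path to the next;
- before and after $Y_j$, and before and after each layer that meets $S$;
- for each $s\in S$ that is an inner vertex of a path, before and after the possibly empty group of layers anchored at $s$.

This gives at most $5k+2$ pieces. We claim that every piece other than $Y_j$ is contained in $A$ or disjoint from it. We need only consider a piece with several layers. Its layers avoid $S$, and there are two cases.

*Case 1: The anchors lie on a subpath that avoids $S$.* This subpath and the pendant layers of the piece form a connected set avoiding $S$. That set lies in $A$ or is disjoint from $A$, and it meets every layer of the piece. The claim follows.

*Case 2: The layers share an anchor in $S$.* None of them contains its anchor, so all are pendant, and they are lobes of one separator $T$. If $T\ne S$, a vertex of $T-S$ connects them in $G_0-S$. If $T=S$, they are components of $G_0-S$ other than $A$. Again the claim follows.

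The pieces other than $Y_j$ that lie in $A$ form at most $\lceil(5k+2)/2\rceil\le4k$ intervals. □

**Lemma 5.3** *Every lobe is a union of at most $9(k^2+1)$ intervals.*

*Proof:* Let $A$ be a lobe and $S=N(A)$. We may assume that $A$ is not a layer. We follow $A$ down the recursion, starting with the maximal fragment that contains it.

At a fragment $M$, take $Y_j$ as in Lemma 5.2, and stop if $Y_j\subseteq A\cup S$. The set $A\cap Y_j=A\cap M_j$ is a fragment, so we always stop when $j=t$. If we do not stop, $A\cap Y_j$ lies in one of the maximal fragments contained in $Y_j$, and the next step takes place there.

Call a step *productive* if $(A\cap M)-Y_j$ is nonempty. Each productive step contributes at most $4k$ intervals to $A$. The final layer contributes at most $k+1$ more, since at most $k$ of its vertices are outside $A$.

Consider the $(k+1)$st productive step, or any later step, and suppose it is not the last. At least $k+1$ vertices of $A$ lie outside $M_j$, so $A$ meets $M_j^*$. We claim that $M_{j+1}$ meets $S$. Otherwise $M_{j+1}\subseteq A^*$. By Lemma 2.3(ii), $M_j\cap A^*$ is then a fragment containing $M_{j+1}$. It differs from $M_j$, so it equals $M_{j+1}$. This gives $Y_j\subseteq A\cup S$, and the step would have been the last.

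The sets $M_{j+1}$ of different steps are disjoint, because all later steps take place inside $Y_j$. So there are at most $k$ steps of this kind, and at most $2k+1$ productive steps in all. The number of intervals is at most
$$4k(2k+1)+k+1\le9(k^2+1).\qquad\Box$$

We now transfer the order to the end graph. A *region* is either $V$ or a lobe of a wide separator. For a region $K$, consider the maximal sets $B_S\subsetneq K$ with $S$ wide. They are pairwise apart by Lemma 4.2. The *items* of $K$ are the corresponding sets $Z(B_S)$, together with the remaining nodes of $Z(K)$ as singletons. They partition $Z(K)$.

**Algorithm** *Pack General Vertex Aug*
**Input:** A rootable graph $G_0$ of vertex connectivity $k$, with $r$ added, and the links.
**Output:** $\lfloor\delta/2\rfloor-9(k^4-1)$ disjoint augmentations.

(1) Compute *List*$(V)$, the wide separators and the items of every region.

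(2) Give each item a *key*. The end at $u$ of a link $(u,v)$ gets the key $(u,v)$. An item $Z(B_S)$ gets the key $(u,u)$ for some $u\in B_S$. Sort the items of each region lexicographically by key.

(3) Let $\mathcal L$ consist of the unions of initial segments of these sorted lists.

(4) Orient $H$ by Lemma 2.1, using $\mathcal C$, $\mathcal L$ and $h=\lfloor\delta/2\rfloor$.

(5) Apply Lemma 2.2 to the oriented links and the fragments.

**Lemma 5.4** *Step (4) is valid. After it, at least $\lfloor\delta/2\rfloor-9(k^4-1)$ arcs enter every fragment.*

*Proof:* Let $K$ be a region and $S$ a wide separator. By Lemma 4.2, one of the following holds.

- $B_S\subsetneq K$, in which case $Z(B_S)$ lies in one item of $K$.
- $K$ lies in one lobe of $S$.
- $K$ and $B_S$ are apart.

In each case the initial segments of $K$ are compatible with the members of $\mathcal C$ that come from $S$. The same alternatives show that two regions are nested or apart, and that if $K'\subsetneq K$ are regions, then $Z(K')$ lies in one item of $K$. Hence $\mathcal L$ is laminar. With Lemma 4.3, this justifies step (4) and proves the bound for fragments with a wide neighborhood.

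Now let $A$ be a lobe of a narrow separator $T$, and let $K$ be the smallest region containing $A$. Consider an item $Z(B_S)$ of $K$. By the choice of $K$, no lobe of $S$ contains $A$. Lemma 4.2 then shows that $B_S$ is contained in $A$ or apart from it. Accordingly, the item is contained in $Z(A)$ or disjoint from it.

It follows that $Z(A)$ is the union of those items of $K$ whose keys lie in
$$(A\times V)\cup(T\times A).$$
By Lemma 5.3, these items form at most $9(k+1)(k^2+1)$ consecutive runs. A run is the difference of two initial segments, so its excess is at most 2 in absolute value.

A fragment $M$ with neighborhood $T$ consists of at most $k-1$ lobes. By Observation 4.1(iii), the excess of $Z(M)$ is at most $18(k^4-1)$ in absolute value. At least $\delta$ links join $M$ to $M^*$, so at least $\delta/2-9(k^4-1)$ of them enter $M$. □

**Theorem 5.5** *If $G_0$ is rootable and has vertex connectivity $k$, one can find $\lfloor\delta/2\rfloor-9(k^4-1)$ disjoint augmentations in polynomial time.*

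*Proof:* Correctness follows from Lemmas 5.4, 2.3(i) and 2.2. For $k\ge2$ a wide separator leaves at least three components, and all such separators can be listed in polynomial time [CT99]. The inequalities of $\mathcal C$ are checked for each wide separator by minimum cuts on its lobes.

It remains to find the $k+1$ neighbors of $r$. In the original graph, call two vertices *close* if no minimum cut separates them; this is tested by a maximum flow. We need $k+1$ pairwise close vertices. Start with $U=V$. Discard $U$ if $|U|\le k$, and accept it if its vertices are pairwise close. Otherwise take a minimum cut $(X,Y)$ with both sides meeting $U$, and recurse on $U-X$ and $U-Y$. Any pairwise close subset of $U$ survives in one of these. Both are smaller than $U$, and
$$(|U-X|-k)+(|U-Y|-k)\le|U|-k.$$
So the recursion has depth at most $|V|$, with at most $|V|$ undiscarded sets at each depth. □

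## 6 Graphs Without Two Disjoint Augmentations (for large $k$)

We show that the additive loss must grow with $k$. The construction uses a matching to make undirected links behave like arcs, an idea taken from Lando and Nutov [LN09].

Fix $d\ge2$ and let $k=d^d$. The graph $G_0$ consists of the following.

(1) A vertex $y$ for each of the $k$ tuples $y\in\{1,\dots,d\}^d$.

(2) For $i=1,\dots,d$, a clique $Q_i$ on a vertex $s_i$ and one vertex $x_{i,y}$ for each tuple. The vertex $x_{i,y}$ is also adjacent to $y$.

(3) A clique $C$, partitioned into sets $C_y$ of size $k-d\ge2$. The tuple $y$ is adjacent to all of $C_y$.

Fix $c\in C$. For each $i$ and $j$ in $\{1,\dots,d\}$, list the tuples whose $i$th coordinate is $j$ as $y^1,\dots,y^L$. Put $a_0=s_i$, $a_t=x_{i,y^t}$ for $1\le t\le L$, and $y^{L+1}=c$. The *track* $(i,j)$ consists of the links
$$(a_{t-1},y^t),\qquad t=1,\dots,L+1.$$
There are no other links. A tuple $y$ is incident with exactly $d$ links, one from each track $(i,y_i)$.

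**Lemma 6.1** *The graph $G_0$ has vertex connectivity $k$ and is rootable. The sides of minimum cuts that avoid $C$ are the single tuples, the sets $A$ with $s_i\in A\subseteq Q_i$, and the nonempty unions of cliques $Q_i$.*

*Proof:* Delete at most $k$ vertices. Since $|C|\ge2k$, what remains of $C$ is nonempty and lies in one component. Let $A$ be another component. If $A$ meets no $Q_i$, it is a single tuple and has exactly $k$ neighbors.

Suppose $A$ meets $Q_i$. For each tuple $y$ we have $x_{i,y}\in A\cup N(A)$, while $C_y$ avoids $A$. So each of the $k$ disjoint sets $\{x_{i,y},y\}\cup C_y$ contains a vertex of $N(A)$, and it contains at least two if $y\in A$. Thus $|N(A)|=k$, the set $A$ contains no tuple, and $s_i\in A$. Being connected, $A$ lies in $Q_i$.

Conversely, every $A$ with $s_i\in A\subseteq Q_i$ has exactly $k$ neighbors: for each tuple $y$, one of $x_{i,y}$ and $y$. Among all these components, only the full cliques $Q_i$ share a neighborhood. Finally, the clique $C$ makes $G_0$ rootable. □

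**Lemma 6.2** *In this instance $\delta=d$. For each $i$, every augmentation contains a whole track $(i,j)$.*

*Proof:* Let $s_i\in A\subseteq Q_i$. The $t$th link of track $(i,j)$ crosses the cut of $A$ exactly when $a_{t-1}\in A$, and either $t=L+1$ or $a_t\notin A$. Since $a_0\in A$, each of the $d$ tracks supplies a crossing link. The cut of a union of cliques is crossed by the last links of their tracks. The cut of a tuple is crossed by its $d$ links. Hence $\delta=d$.

Suppose a set of links omits link number $t_j$ of track $(i,j)$, for every $j$. Let $A$ consist of the vertices $a_0,\dots,a_{t_j-1}$ of these tracks. Only the omitted links cross the cut of $A$, so the set is not an augmentation. □

**Theorem 6.3** *For every $d\ge2$ and $k\ge d^d$, there is a rootable instance of vertex connectivity $k$ with $\delta=d$ in which every two augmentations share a link.*

*Proof:* First let $k=d^d$. By Lemma 6.2, an augmentation contains whole tracks $(1,j_1),\dots,(d,j_d)$. It therefore contains all $d$ links at the tuple $(j_1,\dots,j_d)$. Every other augmentation needs one of these links.

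For larger $k$, add vertices adjacent to everything. Each raises the connectivity by one, enlarges the clique $C$, and leaves the minimum cuts unchanged. □

If each link of this instance could be used twice, Lemma 2.2 applied to both directions of every link would give $d$ augmentations. Thus keeping both images of a link, which costs a factor of 2 in weight, can change the number of augmentations by an unbounded factor.

## References

[BF08] K. Bérczi and A. Frank, "Variations for Lovász' submodular ideas," *Building Bridges*, Bolyai Society Mathematical Studies 19, pp. 137–164, (2008).

[BPRS13] B. Bollobás, D. Pritchard, T. Rothvoß and A. Scott, "Cover-decomposition and polychromatic numbers," *SIAM Journal on Discrete Mathematics*, 27, pp. 240–256, (2013).

[CDS14] J. Cheriyan, O. Durand de Gevigney and Z. Szigeti, "Packing of rigid spanning subgraphs and spanning trees," *Journal of Combinatorial Theory B*, 105, pp. 17–25, (2014).

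[CKL72] G. Chartrand, A. Kaugars and D. R. Lick, "Critically $n$-connected graphs," *Proceedings of the AMS*, 32, pp. 63–68, (1972).

[CT99] J. Cheriyan and R. Thurimella, "Fast algorithms for $k$-shredders and $k$-node connectivity augmentation," *Journal of Algorithms*, 33, pp. 15–50, (1999).

[EG77] J. Edmonds and R. Giles, "A min-max relation for submodular functions on graphs," *Annals of Discrete Mathematics*, 1, pp. 185–204, (1977).

[Fr79] A. Frank, "Kernel systems of directed graphs," *Acta Scientiarum Mathematicarum (Szeged)*, 41, pp. 63–76, (1979).

[Fr11] A. Frank, *Connections in Combinatorial Optimization*, Oxford University Press, 2011.

[GJKV24] D. Garamvölgyi, T. Jordán, C. Király and S. Villányi, "Highly connected orientations from edge-disjoint rigid subgraphs," arXiv:2401.12670, (2024).

[Gu78] R. P. Gupta, "On the chromatic index and the cover index of a multigraph," *Lecture Notes in Mathematics* 642, pp. 204–215, (1978).

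[Jo05] T. Jordán, "On the existence of $k$ edge-disjoint 2-connected spanning subgraphs," *Journal of Combinatorial Theory B*, 95, pp. 257–262, (2005).

[KT93] S. Khuller and R. Thurimella, "Approximation algorithms for graph augmentation," *Journal of Algorithms*, 14, pp. 214–225, (1993).

[LN09] Y. Lando and Z. Nutov, "Inapproximability of survivable networks," *Theoretical Computer Science*, 410, pp. 2122–2125, (2009).

[Lo76] L. Lovász, "On two minimax theorems in graph," *Journal of Combinatorial Theory B*, 21, pp. 96–103, (1976).

[MWW93] J. Matoušek, E. Welzl and L. Wernisch, "Discrepancy and approximations for bounded VC-dimension," *Combinatorica*, 13, pp. 455–466, (1993).

[NW61] C. St. J. A. Nash-Williams, "Edge-disjoint spanning trees of finite graphs," *Journal of the London Mathematical Society*, 36, pp. 445–450, (1961).

[PY21] S. Pettie and L. Yin, "The structure of minimum vertex cuts," *48th International Colloquium on Automata, Languages and Programming*, (2021).

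[Tu61] W. T. Tutte, "On the problem of decomposing a graph into $n$ connected factors," *Journal of the London Mathematical Society*, 36, pp. 221–230, (1961).
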